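# Regularization at the rate of the true model under the small ball property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regularized least squares estimators

$$\hat f\in\operatorname*{argmin}_{f\in F}\Big(\frac1{|S|}\sum_{i\in S}\big(Y_i-f(X_i)\big)^2+\lambda\Psi(f)\Big)$$

and choose $\lambda$ and the subsample $S$ from the data, in such a way that not knowing the value of $\Psi$ at the risk minimizer $f^*$ costs only a constant factor. We assume a small ball property and a second moment bound $\sigma$ on the noise. With probability $1-\delta$, one has $\Psi(\hat f)\le\Psi(f^*)$, and the excess risk is bounded, up to a constant, by the local complexity at $f^*$ of the model $\{\Psi\le\Psi(f^*)\}$ plus $\sigma^2\log(1/\delta)/N$. The procedure is given no complexity parameter. In constrained form, the result holds for every function $\Psi$. In contrast, the best deterministic $\lambda$ may lose a factor of order $N$.

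## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$ with $Y$ square integrable, let $\mu$ be the law of $X$, and let $(X_i,Y_i)_{i=1}^N$ be independent copies of $(X,Y)$. We are given a convex class $F\subset L_2(\mu)$, in which the risk $\mathbb E(Y-f(X))^2$ has a minimizer $f^*$. No statistical model is assumed. Set $\ell_f=(Y-f(X))^2$, $\xi=Y-f^*(X)$ and $\mathcal L_f=\ell_f-\ell_{f^*}$. For $f\in F$ and $h=f-f^*$, the convexity of $F$ gives

$$\mathcal L_f=h^2-2\xi h,\qquad P\xi h\le0,\qquad \mathcal E(f):=P\mathcal L_f\ge\|h\|_{L_2}^2.\tag{1.1}$$

A function $\Psi:F\to\mathbb R$ describes the structure that $f^*$ is hoped to have. Put $F_\rho=\{f\in F:\Psi(f)\le\rho\}$ and call $F^*=F_{\Psi(f^*)}$ the **true model**. The **regularized empirical risk minimizer** (RERM) is

$$\hat f_\lambda\in\operatorname*{argmin}_{f\in F}\big(P_N\ell_f+\lambda\Psi(f)\big).\tag{1.2}$$

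Theorem A of Lecué and Mendelson [9] treats convex functions $\Psi$ that satisfy a triangle inequality with constant $\eta$. For a suitable $\lambda$, it bounds the error of (1.2) and shows that $\Psi(\hat f_\lambda)\le\eta C_0\Psi(f^*)$, where $C_0>2\eta+1$. In its later form [10, Theorem 1.9], the error bound is

$$\|\hat f_\lambda-f^*\|_{L_2}^2\le\max\big\{r^2\big(10\eta\Psi(f^*)\big),\ C\lambda\Psi(f^*)\big\}.\tag{1.3}$$

Here $r(\rho)$ is the rate of empirical risk minimization in the $\Psi$-ball of radius $\rho$ around $f^*$. Question 1.3 of [10] asks for the correct choice of $\lambda$, and for the gap between the resulting rate and the rate available when $\Psi(f^*)$ is known.

The bound (1.3) loses in three places.

- The model is enlarged. This hides the geometry of $F^*$ at $f^*$, and with it any sparsity.
- The parameter $\lambda$ is calibrated on all radii at once, so $\lambda\Psi(f^*)$ is not a local quantity. In the examples of [9] it is of order $N^{-1/2}$.
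- For heavy-tailed noise, the bound grows polynomially in the inverse of the failure probability $\delta$.

Later work addresses these points separately. For norms, sparsity-dependent rates follow from the sparsity equation of [11]. The median-of-means procedures of Lugosi and Mendelson [14] and of Lecué and Lerasle [8] attain those rates with exponential confidence. They are tuned using the fixed points of the problem, and they are not given by convex programs. Kwon, Lecué and Lerasle [6] select both a subsample and a value of $\lambda$ from a finite grid by a median-of-means tournament. Their subsamples are small, and their Corollary 4.1 yields the rate for about $N/\log(N/\delta)$ observations. Tuning without a logarithmic loss is known for ridge regression and other ordered linear smoothers in Gaussian noise [2].

We remove the three losses together, for every $\Psi$. Our only assumption concerns the distribution.

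**Assumption 1.1** *There are known constants $0<\kappa\le1$ and $\sigma>0$ such that $\|\xi\|_{L_2}\le\sigma$ and, for every $h\in F-F$,*

$$\|h\|_{L_1}\ge\kappa\|h\|_{L_2}\qquad\text{and}\qquad\|\xi h\|_{L_2}\le\sigma\|h\|_{L_2}.$$

The first inequality is the small ball property of [15]. Indeed, $\Pr(|h|\ge u_0\|h\|_{L_2})\ge\beta_0$ implies it with $\kappa=u_0\beta_0$, and the Paley–Zygmund inequality gives the converse. The second inequality holds in all the applications of [9]; see Section 4.

Let $D$ be the unit ball of $L_2(\mu)$, and let $(\varepsilon_i)$ be Rademacher variables independent of the data.

**Definition 1.2** *For $g\in F$, let*

$$H(g)=\{\alpha(f-g):\ 0\le\alpha\le1,\ f\in F,\ \Psi(f)\le\Psi(g)\}.$$

*With $c_0=10^{-6}$, set*

$$s_Q(g)=\inf\Big\{s>0:\ \mathbb E\sup_{h\in H(g)\cap sD}\Big|\frac1N\sum_{i=1}^N\varepsilon_ih(X_i)\Big|\le c_0\kappa s\Big\},$$

$$s_L(g)=\inf\Big\{s>0:\ \Pr\Big(\sup_{h\in H(g)\cap sD}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\xi_ih(X_i)\Big|>s^2\Big)\le\frac1{50}\Big\},$$

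*and $s(g)=\max\{s_Q(g),s_L(g)\}$.*

Apart from the numerical constants, $s(f^*)$ is the rate of [15] for empirical risk minimization in $F^*$, at constant confidence. This is the benchmark proposed in [10, Remark 1.7].

We now describe the procedure. Fix an odd integer $K$ and set

$$b=\lfloor N/(7K)\rfloor,\qquad\tau=\frac{512\,\sigma^2}{\kappa^2b}.$$

Form seven disjoint **parts** of the sample, each consisting of $K$ **blocks** of $b$ observations. We write $P_B$ for the empirical mean on a block $B$, and $P_I$ for the empirical mean on a set $I$ of blocks. On a given part, $\operatorname{Med}(\varphi)$ is the median of the $K$ numbers $P_B\varphi$.

To **select** from a list $g_1,\dots,g_M$ on a part, put

$$\Gamma(j,k)=\operatorname{Med}(\ell_{g_j}-\ell_{g_k})+\tau\operatorname{sgn}(j-k)\,|j-k|^{16/K}\tag{1.4}$$

and return a $g_j$ that minimizes $\max_k\Gamma(j,k)$.

For $u\le\infty$, the estimator $\operatorname{Fit}(u)\in F_u$ uses three parts.

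1. For every set $I$ of at least $K/2$ blocks of the first part, let $m_I=\inf_{f\in F_u}P_I\ell_f$ and
$$r_{I,k}=\min\{\Psi(f):\ f\in F_u,\ P_I\ell_f\le m_I+k\tau\},\qquad k=1,\dots,b.$$
Let $r_1<\dots<r_M$ be the distinct values of these radii. The list of $I$ is $g_1,\dots,g_M$, where $g_j$ minimizes $P_I\ell_f$ in $F_{r_j}$.
2. On the second part, select one function from each list.
3. On the third part, select among the resulting functions, taken in any fixed order.

Finally, define

$$\tilde f=\operatorname{Fit}(\infty),\qquad\hat\rho=\min\{\Psi(f):\ f\in F,\ \operatorname{Med}(\ell_f-\ell_{\tilde f})\le\tau\},\qquad\hat f=\operatorname{Fit}(\hat\rho),\tag{1.5}$$

using parts 1–3, part 4 and parts 5–7, respectively. As with (1.2), the minima are assumed to be attained. This is so, for instance, for norms and $\ell_p$-quasi-norms on $\mathbb R^d$ and for the norm of a Hilbert space.

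We reserve the letter A for the theorem of [9].

**Theorem B:** *There are constants $c_1,C_1>0$, depending only on $\kappa$, with the following property. Grant Assumption 1.1, let $\Psi:F\to\mathbb R$ be arbitrary, and let $64\le K\le c_1N$ be odd. With probability at least $1-9e^{-K/64}$, the estimator (1.5) satisfies*

*A)* $\displaystyle\ \|\hat f-f^*\|_{L_2}^2\le\mathcal E(\hat f)\le C_1\Big(\inf_{g\in F:\ \mathcal E(g)\le\sigma^2}\big\{\mathcal E(g)+s^2(g)\big\}+\frac{\sigma^2K}N\Big)$,

*B)* $\ \Psi(\hat f)\le\Psi(f^*)$.

*The same holds if at most $K/8$ observations are replaced by arbitrary outliers whose positions and values are independent of the sample.*

Taking $g=f^*$ and $K\sim\log(9/\delta)$ gives

$$\mathcal E(\hat f)\lesssim s^2(f^*)+\frac{\sigma^2\log(9/\delta)}N.$$

The model is not enlarged, there is no term $\lambda\Psi(f^*)$, and no logarithm of $N$ or of the number of models appears. The last term is already needed for estimating a Gaussian mean. Other choices of $g$ may give a better rate than the benchmark.

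The function $\hat f$ minimizes $P_I\ell_f$ in some $F_r$, where $I$ contains at least $N/28$ observations. When $\Psi$ is convex, Lagrange duality shows that $\hat f$ is the RERM (1.2) on that subsample, for a data-dependent $\lambda$; the case $r=\inf\Psi$ corresponds to $\lambda=\infty$. Computing (1.5) then takes at most $2^KN$ convex programs, since $\hat\rho$ is found by enumerating the majorities of blocks. This number is polynomial in $N$ and $1/\delta$.

The radius $\hat\rho$ also calibrates (1.2) on the whole sample, at the polynomial confidence of [9].

**Theorem C:** *In the setting of Theorem B, without outliers, let $f^\sharp$ minimize $P_N\ell_f$ in $F_{\hat\rho}$. Suppose that, with probability at least $1-\delta$,*

$$P_N\mathcal L_f\ge\theta_0\|f-f^*\|_{L_2}^2-r^2\qquad\text{for every }f\in F^*.\tag{1.6}$$

*Then, with probability at least $1-2\delta-6e^{-K/64}$, one has $\Psi(f^\sharp)\le\Psi(f^*)$ and*

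$$\theta_0\|f^\sharp-f^*\|_{L_2}^2\le r^2+\frac{C_1}\delta\Big(s^2(f^*)+\frac{\sigma^2K}N\Big).$$

For convex $\Psi$, condition (1.6) follows from the properties $(\mathbf Q(\rho))$ and $(\mathbf L(\rho))$ of [9] at the exact radius $\rho=\Psi(f^*)$. If $s$ is the larger of their levels, they give $P_Nh^2\ge\kappa_0(\|h\|_{L_2}^2-s^2)$ and $P_N\xi h\le\kappa_1s(s+\|h\|_{L_2})$ on $F^*-f^*$. Hence one may take $\theta_0=\kappa_0/2$ and $r$ proportional to $s$.

Several ingredients have predecessors.

- The definition of $\hat\rho$ is a form of Morozov's discrepancy principle [18], with the level set by a split-sample test as in universal inference [21]. The latter paper also uses such tests to avoid overestimating a model index.
- Estimating a radius before fitting appears in [7], and a conclusion like B) was proved for soft thresholding in [5].
- Without its second term, (1.4) is the selection rule of [6]. Favouring the simpler candidate by a margin goes back to Lepski [13].
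- The existence of a large well-behaved subsample is familiar from robust mean estimation [4].

The point specific to this paper is that the candidates are indexed by their empirical risk. Their distance from a good candidate in the list is then controlled by their own excess risk (Lemma 2.2), and this pays for the union bound.

The results have limits. Theorem A of [9] is deterministic, whereas we use independence and Assumption 1.1 on all of $F$. Our constants, including the exponent in the number of programs, are large. Also, for a single given class whose $L_2$ distances are approximately known, [1, 17] replace Rademacher fixed points by Gaussian ones, which may be smaller. We assume no such knowledge and do not improve on those results.

Sections 2 and 3 contain the stochastic estimates. Sections 4 and 5 apply Theorem B to linear functionals. Section 6 shows that $\lambda$ must depend on the data and that some knowledge of $\sigma$ is necessary. Theorems B and C are proved in Section 7.

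**Notation.** We set $n=Kb\ge N/14$ and $\theta=\kappa^2/2$, and choose $c_1$ so that $b\ge2^{32}\kappa^{-4}$. Note that $\sigma^2/b\le\tau\lesssim\sigma^2K/N$. The constants $c,C$, and those implicit in $\lesssim$, may change from line to line. They depend only on $\kappa$ unless stated otherwise. As is customary, suprema and minimizers are assumed measurable. Sections 2 and 3 concern one part of the sample, before any corruption.

## 2 Single functions and constrained minimizers under the small ball assumption

Let $f\in F$ and $h=f-f^*$. On every block,

$$P_Bh^2\ge(P_B|h|)^2\ge2\kappa\|h\|_{L_2}P_B|h|-\kappa^2\|h\|_{L_2}^2.$$

Since $P|h|\ge\kappa\|h\|_{L_2}$, $P\xi h\le0$ and $\kappa\le1$, it follows that

$$P_B\mathcal L_f\ge2\theta\,\mathcal E(f)-\Delta_B(h),\qquad\Delta_B(h)=2\kappa\|h\|_{L_2}\big|(P_B-P)|h|\big|+2\big|(P_B-P)\xi h\big|.\tag{2.1}$$

We shall use the following binomial estimate. Let $t\ge1$. If an event determined by one block has probability at most $1/(64t)$, then it occurs on $K/8$ or more blocks of a part with probability at most

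$$\big(e/(8t)\big)^{K/8}\le(et)^{-K/8}.\tag{2.2}$$

A property is said to hold **on most blocks** if it fails on fewer than $K/8$ of them.

**Lemma 2.1** *Fix $f\in F$.*

*i) The empirical mean over $m$ observations satisfies $\mathbb E(P_m\mathcal L_f)_+\le2\mathcal E(f)+\sigma^2/m$.*

*ii) With probability at least $1-e^{-K/8}$, $P_B\mathcal L_f\le128(\mathcal E(f)+\tau)$ on most blocks.*

*iii) Let $1\le t\le\sqrt b$. With probability at least $1-(et)^{-K/8}$, $P_B\mathcal L_f\ge\theta\mathcal E(f)-t\tau$ on most blocks.*

**Proof.** Write $P_m\mathcal L_f=(P_mh^2-2P\xi h)-2(P_m-P)\xi h$. The first term is nonnegative and has mean $\mathcal E(f)$. The second has $L_1$ norm at most $2\sigma\|h\|_{L_2}/\sqrt m\le\mathcal E(f)+\sigma^2/m$. This proves i), and ii) follows from Markov's inequality and (2.2).

For iii), consider the inequalities

$$\big|(P_B-P)|h|\big|\le\frac\kappa8\|h\|_{L_2},\qquad\big|(P_B-P)\xi h\big|\le\frac\kappa2\|h\|_{L_2}\sqrt{t\tau}.$$

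By Chebyshev's inequality, the probability that one of them fails is at most

$$\frac{64}{\kappa^2b}+\frac{4\sigma^2}{\kappa^2bt\tau}\le\frac1{128\sqrt b}+\frac1{128t}\le\frac1{64t}.$$

When both hold, $\Delta_B(h)\le\theta\|h\|_{L_2}^2+t\tau$. Now apply (2.1) and (2.2). ■

The small ball property gives no uniform upper bound on the empirical excess risk. Such a bound does hold for constrained minimizers, because of the following observation.

$(*)$ *For every $a\ge0$ there is a deterministic sequence $(f_i)$ in $F$ with $\mathcal E(f_i)\le a$, such that every $g\in F$ with $\mathcal E(g)\le a$ satisfies $\Psi(f_i)\le\Psi(g)$ for all large $i$.*

Indeed, take a constant sequence if $\Psi$ attains its infimum on $\{\mathcal E\le a\}$, and a minimizing sequence otherwise.

Call $g\in F$ **efficient for** $I$ if $P_I\ell_g\le P_I\ell_f$ for every $f\in F$ with $\Psi(f)\le\Psi(g)$. All the functions in the list of $I$ are efficient for $I$.

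**Lemma 2.2** *With probability at least $1-e^{-K/8}$, for every nonempty set $I$ of blocks and every $g$ efficient for $I$,*

$$P_I\mathcal L_g\le2^{K+2}\,\tau\Big(\frac{\mathcal E(g)+\tau}\tau\Big)^2.$$

**Proof.** For each integer $l\ge0$, let $(f_{l,i})_i$ be given by $(*)$ with $a=2^l\tau$, and set

$$U_l=\liminf_i\sum_B(P_B\mathcal L_{f_{l,i}})_+.$$

Fatou's lemma and Lemma 2.1 i) give $\mathbb EU_l\le3K2^l\tau$. Hence, outside an event of probability at most $6K2^{-K}\le e^{-K/8}$, we have $U_l\le2^K4^l\tau$ for all $l$.

Let $g$ be efficient for $I$, and let $l\ge0$ be minimal with $\mathcal E(g)\le2^l\tau$. Then $P_I\mathcal L_g\le P_I\mathcal L_{f_{l,i}}$ for all large $i$, so $P_I\mathcal L_g\le U_l$. It remains to note that $2^l\le2(\mathcal E(g)+\tau)/\tau$. ■

## 3 A uniform estimate with exponential confidence

Definition 1.2 only involves constant confidence. We show that the confidence becomes exponential once a few blocks may be discarded. Fix $f_0\in F$ with $s(f_0)<\infty$, and set

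$$\rho=\Psi(f_0),\qquad R^2=\mathcal E(f_0)+s^2(f_0)+\tau.\tag{3.1}$$

Besides symmetrization and contraction [12], we need three classical facts. In the first two, $S=\sum_iZ_i$ is a finite sum of independent symmetric random vectors.

- Lévy's inequality [12, Proposition 2.3]: $\Pr(\max_i\|Z_i\|>t)\le2\Pr(\|S\|>t)$.
- The Hoffmann-Jørgensen inequality [12, Proposition 6.8]: if $\|Z_i\|\le t$ for all $i$ and $\Pr(\|S\|>t)\le1/24$, then $\mathbb E\|S\|\le12t$.
- Concentration in product spaces [19, Proposition 2.1.1]: in a product of $K$ probability spaces, the points at Hamming distance at least $k$ from a set $\Omega_0$ have probability at most $e^{-k^2/K}/\Pr(\Omega_0)$.

**Theorem 3.1** *With probability at least $1-2e^{-K/64}$, there is a set $J$ of at least $7K/8$ blocks such that, for every $I\subset J$ with $|I|\ge K/8$ and every $f\in F_\rho$,*

$$P_I\mathcal L_f\ge\theta\,\mathcal E(f)-CR^2.$$

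**Proof.** Let $W(\varphi)=K^{-1}\sum_B|(P_B-P)\varphi|$. For every class $\Phi$,

$$\mathbb E\sup_{\varphi\in\Phi}W(\varphi)\le\frac{\sup_{\varphi\in\Phi}\|\varphi\|_{L_2}}{\sqrt b}+\frac8n\,\mathbb E\sup_{\varphi\in\Phi}\Big|\sum_{i=1}^n\varepsilon_i\varphi(X_i,Y_i)\Big|.\tag{3.2}$$

Indeed, the first term bounds $\mathbb EW(\varphi)$. To bound the supremum of $W-\mathbb EW$, symmetrize over the blocks, remove the absolute values by contraction, and symmetrize over the observations. Each step costs a factor 2.

Put

$$V=\{\alpha(f-f^*):0\le\alpha\le1,\ f\in F_\rho\}\cap RD,\qquad V_0=H(f_0)\cap2RD,\qquad v=f_0-f^*.$$

As $\|v\|_{L_2}\le R$, we have $V\subset V_0+[0,1]v$. The set $H(f_0)$ is star-shaped and $2R>s(f_0)$, so both inequalities in Definition 1.2 hold at $s=2R$. Recall also that the expected supremum of a Rademacher sum increases with the number of terms.

*The quadratic term.* By (3.2) and contraction,

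$$\mathbb E\sup_{h\in V}W(|h|)\le\frac R{\sqrt b}+\frac{16}n\big(2c_0\kappa NR+\sqrt nR\big)\le\frac{17R}{\sqrt b}+448c_0\kappa R\le\frac{\kappa R}{512}.$$

*The linear term.* Set $t=4NR^2$, and let $\mathcal A$ be the set of points $(x,y)$ at which $\sup_{h\in V_0}|\xi h|\le t$. By Lévy's inequality, $N$ independent observations all lie in $\mathcal A$ with probability at least $24/25$. In particular, $P(\mathcal A^c)\le1/N$.

The process $\sum_{i\le N}\varepsilon_i(1_{\mathcal A}\xi h)(X_i,Y_i)$ is the average of two processes distributed as the untruncated one; the second is obtained by reversing the signs outside $\mathcal A$. Its supremum over $V_0$, in absolute value, therefore exceeds $t$ with probability at most $1/25$. By the Hoffmann-Jørgensen inequality, that supremum has mean at most $12t$. Since $\sigma/\sqrt b\le R$, (3.2) gives

$$\mathbb E\Big(\sup_{h\in V_0}W(1_{\mathcal A}\xi h)+W(\xi v)\Big)\le CR^2.$$

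Moreover, if all observations of the part lie in $\mathcal A$, then for $h\in V_0$,

$$W(\xi h)-W(1_{\mathcal A}\xi h)\le|P1_{\mathcal A^c}\xi h|\le2\sigma R/\sqrt N\le2R^2.$$

*Discarding blocks.* By Markov's inequality, the event $\Omega_0$ on which

$$\sup_{h\in V}W(|h|)\le\kappa R/64\qquad\text{and}\qquad\sup_{h\in V}W(\xi h)\le CR^2\tag{3.3}$$

has probability at least $1-\frac18-\frac18-\frac1{25}\ge\frac12$. View the part as a point in a product of $K$ spaces, one for each block. With probability at least $1-2e^{-K/64}$, it agrees with a point of $\Omega_0$ on a set $J$ of at least $7K/8$ blocks. The terms of $W$ are nonnegative, so (3.3) holds for the actual sample when the sums are restricted to $J$.

Let $f\in F_\rho$, $h=f-f^*$ and $m=\max\{R,\|h\|_{L_2}\}$. Then $(R/m)h\in V$, and by homogeneity

$$\frac1K\sum_{B\in J}\Delta_B(h)\le\frac{\kappa^2m^2}{32}+CRm\le\frac\theta8\,\mathcal E(f)+C'R^2.$$

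The average of $\Delta_B(h)$ over $I$ is at most 8 times the left-hand side. The claim follows from (2.1). ■

## 4 Learning linear functionals

Let $X$ take values in a Hilbert space $\mathcal H$, and let $F=\{\langle\cdot,t\rangle:t\in\mathcal H\}$. We identify each vector with its functional. For $V\subset L_2(\mu)$, put $\ell^*(V)=\mathbb E\sup_{h\in V}|G_h|$, where $G$ is the canonical Gaussian process on $L_2(\mu)$.

### 4.1 Sub-Gaussian design and noise in $L_q$

**Theorem 4.1** *Let $L\ge1$ and $q>2$. Suppose that $\|\langle X,t\rangle\|_{L_p}\le L\sqrt p\,\|\langle X,t\rangle\|_{L_2}$ for all $t$ and all $p\ge2$, and that $\|\xi\|_{L_q}\le\sigma_q$. Then Assumption 1.1 holds with $\kappa=1/(4L^2)$ and $\sigma=L\sigma_q\sqrt{2q/(q-2)}$. Moreover, there is $c_2=c_2(L,q)>0$ such that $s(t)\le r$ whenever $r>0$ and*

$$\ell^*\big(H(t)\cap rD\big)\le c_2\sqrt N\min\{r,\ r^2/\sigma\}.\tag{4.1}$$

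**Proof.** The value of $\kappa$ follows from $\|h\|_{L_2}\le\|h\|_{L_1}^{1/3}\|h\|_{L_4}^{2/3}$, and that of $\sigma$ from Hölder's inequality.

Let $V=H(t)\cap rD$. By the majorizing measures theorem [20], the expectation in the definition of $s_Q$ is at most $C(L)\ell^*(V)/\sqrt N$. By [16, Corollary 1.10], restated in [10, Theorem 3.2], the supremum in the definition of $s_L$ is at most $C(L,q)\sigma_q\ell^*(V)/\sqrt N$ with probability at least $49/50$. Both conditions of Definition 1.2 thus follow from (4.1) if $c_2$ is small enough. ■

Suppose that $\Psi$ is a norm or a quasi-norm with unit ball $B_\Psi$. Then $\ell^*(H(t^*))\le2\Psi(t^*)\ell^*(B_\Psi)$. With constants depending on $L$ and $q$, this gives

$$s^2(t^*)\lesssim\sigma\Psi(t^*)\frac{\ell^*(B_\Psi)}{\sqrt N}+\Psi(t^*)^2\frac{\ell^*(B_\Psi)^2}N.\tag{4.2}$$

The second term can be dropped when $N\gtrsim\dim\mathcal H$. This is the rate of [9, Theorem 4.2], now with exponential confidence and without knowledge of $\ell^*(B_\Psi)$. It makes no use of localization, and Section 5 improves on it.

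### 4.2 The Lasso under moment assumptions

**Theorem 4.2** *Let $X=(x_1,\dots,x_d)$ be isotropic, with $\mathbb E|\langle X,t\rangle|\ge\kappa\|t\|_2$ for all $t$ and $\|x_j\|_{L_p}\le L\sqrt p$ for $2\le p\le4\log(ed)$. Let $Y=\langle X,t^*\rangle+\xi$, where $\xi$ is centered, independent of $X$, and has variance at most $\sigma^2$. Take $\Psi=\|\cdot\|_1$ and $K$ as in Theorem B. With probability at least $1-9e^{-K/64}$, one has $\|\hat t\|_1\le\|t^*\|_1$ and*

$$\|\hat t-t^*\|_2^2\le C\inf_t\Big\{\|t-t^*\|_2^2+\sigma^2\,\frac{\|t\|_0\log(ed)+K}N\Big\}.$$

*The infimum is over all $t$ with $\|t-t^*\|_2\le\sigma$ and $\|t\|_0\log(ed)\le cN$. The constants depend only on $\kappa$ and $L$.*

**Proof.** Assumption 1.1 holds by independence. Let $p=2\lceil\log(ed)\rceil$ and $a\in\mathbb R^N$. In the expansion of $\mathbb E(\sum_ia_i\varepsilon_ix_{ij})^p$, only even moments of order at most $p$ occur. Each is bounded by the corresponding moment of a centered Gaussian variable with standard deviation $CL$. Therefore

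$$\mathbb E\Big\|\sum_ia_i\varepsilon_iX_i\Big\|_\infty\le d^{1/p}\,CL\sqrt p\,\|a\|_2\lesssim\sqrt{\log(ed)}\,\|a\|_2.$$

Apply this with $a_i=1$ and, conditionally on the noise, with $a_i=\xi_i$. If $\|t\|_0=k$, every $z\in H(t)$ satisfies $\|z\|_1\le2\sqrt k\|z\|_2$. Hence $s_Q(t)=0$ when $k\log(ed)\le cN$, and $s_L^2(t)\lesssim\sigma^2k\log(ed)/N$ by Markov's inequality. Theorem B concludes the proof. ■

For comparison, the tournament Lasso of [14, Theorem 2.6] requires the moment bound for all linear forms, and requires $t^*$ to be close to a sparse vector in $\ell_1$.

## 5 Examples of regularization functions

We work under the assumptions of Theorem 4.1. Constants may depend on $L$, $q$ and the exponents $p,\beta$ below. Each of the following rates is familiar for an estimator tuned to the example. Here they all come from the single rule (1.5), together with conclusion B).

### 5.1 Sparse vectors, low rank matrices and atomic norms

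Let $w(t)=\ell^*(\mathbb R_+H(t)\cap D)$ be the Gaussian width of the descent cone of $\Psi$ at $t$. Since $\ell^*(H(t)\cap rD)\le rw(t)$, (4.1) gives

$$s^2(t)\lesssim\sigma^2w^2(t)/N\qquad\text{whenever }w(t)\le c_2\sqrt N.$$

Such widths are computed in [3] for isotropic $X$ and many atomic norms. For the $\ell_1$-norm at a $k$-sparse vector, $w^2\lesssim k\log(ed/k)$. For the nuclear norm at an $m\times T$ matrix of rank $k$, $w^2\lesssim k(m+T)$. The procedure is not given $k$.

More generally, let $\Psi$ be a norm, and suppose that $(\rho,r)$ solves the sparsity equation of [11, 14]. Then $\Psi(f)>\Psi(f^*)$ whenever $\Psi(f-f^*)=\rho$ and $\|f-f^*\|_{L_2}\le r$; see [14, Section 3.2]. By convexity, $H(f^*)\cap rD\subset\rho B_\Psi\cap rD$. Our local set is thus contained in the one that governs the rates of those papers.

### 5.2 $\ell_p$-regularization for $0<p<1$

Let $X$ be isotropic in $\mathbb R^d$ and $\Psi=\|\cdot\|_p$. Put $\rho=\|t^*\|_p$, $\gamma=\sigma\sqrt{\log(ed)/N}$ and $k=\lceil(\rho/\gamma)^p\rceil$. Suppose that $\rho\ge\gamma$ and $k\log(ed)\le cN$.

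Let $r\ge\sqrt k\gamma$ and $z\in H(t^*)\cap rD$. Separating the $k$ largest coordinates of $z$ gives

$$\|z\|_1\le\sqrt k\,r+2^{1/p}\rho\,k^{1-1/p}\lesssim\sqrt k\,r.$$

The left-hand side of (4.1) is therefore at most $Cr\sqrt{k\log(ed)}$, and

$$s^2(t^*)\lesssim\rho^p\Big(\frac{\sigma^2\log(ed)}N\Big)^{1-p/2}.$$

The first term of (4.2) is of order $\rho\gamma$, which is larger by a factor $(\rho/\gamma)^{1-p}$.

### 5.3 RKHS norms

Let $\Psi$ be the norm of $\mathcal H$, and let $X$ be the feature vector. Suppose that the eigenvalues of $\mathbb E X\otimes X$ satisfy $a_j\le j^{-2\beta}$ with $\beta>1/2$. With $\rho=\Psi(t^*)$, the Cauchy–Schwarz inequality gives

$$\ell^*\big(H(t^*)\cap rD\big)^2\le2\sum_j\min\{r^2,4\rho^2a_j\}\lesssim r^2(\rho/r)^{1/\beta}.$$

Hence

$$s^2(t^*)\lesssim\rho^{2/(2\beta+1)}\Big(\frac{\sigma^2}N\Big)^{2\beta/(2\beta+1)}+\rho^2N^{-2\beta}.$$

This rate is attained without knowledge of $\beta$ or $\rho$, while (4.2) decays only as $N^{-1/2}$.

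## 6 Two obstructions

Theorems B and C show that a data-dependent $\lambda$ closes the gap in Question 1.3 of [10]. A deterministic $\lambda$ cannot do so, even if it may depend on the laws of the design and of the noise.

**Proposition 6.1** *Let $d=\lfloor cN\rfloor$ for a small absolute constant $c$. Let $Y=\langle X,t^*\rangle+\xi$, where $X\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ are independent, and set*

$$\Psi(t)=\sqrt d\,|t_1|+\|(t_2,\dots,t_d)\|_2.$$

*For $N$ large and every $\lambda\ge0$, there is $t^*\in\{0,\sqrt Ne_1\}$ such that, with probability at least $1/2$,*

$$\|\hat t_\lambda-t^*\|_2^2\ge c'N\big(s^2(t^*)+1/N\big).$$

**Proof.** We have $s(0)=0$. Also $s(t)\le50\sqrt{d/N}\le1$ for every $t$, provided $c$ is small enough.

Let $\hat\Sigma=N^{-1}\sum_iX_iX_i^\top$ and $Z=N^{-1}\sum_i\xi_iX_i$. A prime denotes the last $d-1$ coordinates of a vector. With probability tending to one,

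$$\|\hat\Sigma\|\le2,\qquad|Z_1|\le1,\qquad\|Z'\|_2\ge\tfrac12\sqrt{d/N}.$$

Optimality gives $\hat\Sigma(\hat t_\lambda-t^*)=Z-\lambda v/2$ for some $v\in\partial\Psi(\hat t_\lambda)$, and $\|v'\|_2\le1$.

If $\lambda\le\frac12\sqrt{d/N}$, take $t^*=0$. The last $d-1$ coordinates give $2\|\hat t_\lambda\|_2\ge\frac14\sqrt{d/N}$, so the squared error is at least a constant.

Otherwise take $t^*=\sqrt Ne_1$. If the first coordinate of $\hat t_\lambda$ vanishes, the squared error is at least $N$. If it does not, then $|v_1|=\sqrt d$ and $2\|\hat t_\lambda-t^*\|_2\ge d/(4\sqrt N)-1$. The squared error is again at least of order $N$. ■

**Proposition 6.2** *For $N$ large, no procedure that is not given $\sigma$ satisfies A) and B) with probability at least $2/3$ for all distributions and all $\sigma$ allowed by Assumption 1.1.*

**Proof.** Let $F$ consist of the constant functions, with $\Psi=|\cdot|$ and $\kappa=1$. If $Y\equiv1$, then $s(f^*)=0$ and every $\sigma>0$ is admissible, so A) forces $\hat f\ne0$. Now let $Y=1$ with probability $1-p$, and $Y=1-1/p$ otherwise. Then $f^*=0$, so B) forces $\hat f=0$. The laws of the two samples are within $Np$ in total variation, which is a contradiction for small $p$. ■

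## 7 Proofs of Theorems B and C

By conditioning, we may take the outliers to be deterministic. They affect at most $K/8$ blocks, which we call corrupted. The results of Sections 2 and 3 are applied to the original sample and are used only on uncorrupted blocks. Any function computed from some of the parts is independent of the original observations in the other parts.

We begin with the selection rule. The margin in (1.4) absorbs the union bound over the candidates that follow a good one. The candidates that precede it pay for their share with their own excess risk.

**Lemma 7.1** *Fix $g_1,\dots,g_M\in F$ with $M\le\max\{b,2^K\}$. Suppose that $Q\ge\tau$, that $\mathcal E(g_{j_0})\le Q$, and that*

$$j_0-j\le4^K\Big(\frac{\mathcal E(g_j)+Q}\tau\Big)^2\qquad\text{for every }j<j_0.\tag{7.1}$$

*Then, with probability at least $1-5e^{-K/8}$, the selected function has excess risk at most $CQ$.*

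**Proof.** For $j\ne j_0$, let $t_j=|j-j_0|^{16/K}$. Note that $1\le t_j\le\max\{b^{1/4},2^{16}\}\le\sqrt b$. Apply Lemma 2.1 ii) to $g_{j_0}$, and Lemma 2.1 iii) with $t=t_j$ to every other $g_j$. The total probability of failure is at most

$$e^{-K/8}\Big(1+\sum_{j\ne j_0}|j-j_0|^{-2}\Big)\le5e^{-K/8}.$$

On the complementary event, for each $j\ne j_0$, more than half of the blocks are uncorrupted and satisfy both estimates. Thus

$$\operatorname{Med}(\ell_{g_j}-\ell_{g_{j_0}})\ge\theta\mathcal E(g_j)-t_j\tau-256Q.$$

If $j>j_0$, the margin in $\Gamma(j,j_0)$ cancels the term $t_j\tau$. If $j<j_0$, the margin doubles that term. In this case, (7.1) and $K\ge64$ give

$$2t_j\tau\le2\cdot4^{16}\sqrt{\tau(\mathcal E(g_j)+Q)}\le\frac\theta2\mathcal E(g_j)+CQ.$$

In both cases,

$$\Gamma(j,j_0)\ge\frac\theta2\mathcal E(g_j)-CQ.\tag{7.2}$$

Since $K$ is odd, $\Gamma$ is antisymmetric, and (7.2) implies $\max_k\Gamma(j_0,k)\le CQ$. The selected index $\hat\jmath$ therefore satisfies $\Gamma(\hat\jmath,j_0)\le CQ$. Either $\hat\jmath=j_0$, or (7.2) gives the claim. ■

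In what follows, $f_0$, $\rho$ and $R$ are as in (3.1), and $\mathcal E(f_0)\le\sigma^2$.

**Proposition 7.2** *Fix $u\le\infty$ and $A\ge1$. Suppose that either*

*a) $u\ge\rho$, or*

*b) $u<\rho$ and $F_u$ contains a function $f_1$ with $\mathcal E(f_1)\le AR^2$.*

*Then $\mathcal E(\operatorname{Fit}(u))\le CAR^2$ with probability at least $1-3e^{-K/64}$.*

**Proof.** In case a), put $f_1=f_0$. On the first part, apply Theorem 3.1, Lemma 2.2, and Lemma 2.1 ii) for $f_1$. By Markov's inequality and (2.2), we also have $P_B\ell_{f_1}\le64P\ell_{f_1}$ on most blocks, with probability at least $1-e^{-K/8}$.

Remove from $J$ the corrupted blocks and the blocks on which one of the two bounds for $f_1$ fails. This leaves a set $I$ of at least $K/2$ blocks. Let $g_1,\dots,g_M$ be its list.

*The list contains a good function.* In case a),

$$0\le m_I\le P_I\ell_{f_0}\le128\sigma^2\le b\tau.$$

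So the smallest $k\ge1$ with $P_I\ell_{f_0}\le m_I+k\tau$ is at most $b$. In case b), take $k=1$. In both cases,

$$r_{I,k}\le\rho\qquad\text{and}\qquad m_I+k\tau\le P_I\ell_{f_1}+\tau.$$

Let $j_0$ be the index with $r_{j_0}=r_{I,k}$. Then $g_{j_0}\in F_\rho$, and Theorem 3.1 gives

$$\theta\mathcal E(g_{j_0})-CR^2\le P_I\mathcal L_{g_{j_0}}\le P_I\mathcal L_{f_1}+\tau\le257AR^2.\tag{7.3}$$

*The list satisfies (7.1).* Choose $k_j$ with $r_{I,k_j}=r_j$. Since $r_{I,k}$ is nonincreasing in $k$, we have $k_1>\dots>k_M$. By construction, $P_I\ell_{g_j}\le m_I+k_j\tau$. For $j<M$, also $P_I\ell_{g_j}>m_I+k_{j+1}\tau$, because $g_j\in F_u$ and $\Psi(g_j)<r_{j+1}$. Hence, for $j<j_0$,

$$(j_0-j-1)\tau\le(k_{j+1}-k_{j_0})\tau\le P_I\mathcal L_{g_j}-P_I\mathcal L_{g_{j_0}}.$$

By Lemma 2.2 and the first inequality in (7.3),

$$j_0-j\le1+\frac{CR^2}\tau+2^{K+2}\Big(\frac{\mathcal E(g_j)+\tau}\tau\Big)^2.$$

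Together with (7.3), this shows that the hypotheses of Lemma 7.1 hold with $Q=C'AR^2$.

*The two selections.* Conditionally on the first part, Lemma 7.1 shows that the function selected from the list of $I$ has excess risk at most $CAR^2$. Now condition on the first two parts. The final list contains that function and has at most $2^K$ members, so (7.1) holds automatically. A second application of Lemma 7.1 proves the bound.

The total probability of failure is at most $2e^{-K/64}+13e^{-K/8}\le3e^{-K/64}$. ■

It remains to study $\hat\rho$. Let $\bar f$ attain the minimum in its definition.

**Lemma 7.3** *Conditionally on parts 1–3, the following hold.*

*i) With probability at least $1-e^{-K/8}$, $\hat\rho\le\Psi(f^*)$.*

*ii) With probability at least $1-e^{-K/8}-2e^{-K/64}$, if $\hat\rho\le\rho$ then $\mathcal E(\bar f)\le C(\mathcal E(\tilde f)+R^2)$.*

**Proof.** By Lemma 2.1 iii) with $t=1$, we have $P_B\mathcal L_{\tilde f}\ge-\tau$ on most blocks of part 4. More than half of the blocks are uncorrupted and have this property. Hence $\operatorname{Med}(\ell_{f^*}-\ell_{\tilde f})\le\tau$, which proves i).

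For ii), apply Theorem 3.1, and Lemma 2.1 ii) for $\tilde f$, on part 4. By definition, $P_B\mathcal L_{\bar f}\le P_B\mathcal L_{\tilde f}+\tau$ on more than $K/2$ blocks. Discard those that are corrupted, those outside $J$, and those on which $P_B\mathcal L_{\tilde f}>128(\mathcal E(\tilde f)+\tau)$. A set $I\subset J$ of at least $K/8$ blocks remains. If $\hat\rho\le\rho$, then $\bar f\in F_\rho$, and so

$$\theta\mathcal E(\bar f)-CR^2\le P_I\mathcal L_{\bar f}\le128(\mathcal E(\tilde f)+\tau)+\tau.\qquad■$$

**End of the proof of Theorem B:** Since $\hat f\in F_{\hat\rho}$, conclusion B) follows from Lemma 7.3 i), whose proof does not involve $f_0$. We may therefore assume that the infimum in A) is finite. Let $f_0$ attain it up to $\tau$.

Proposition 7.2 a), with $u=\infty$, gives $\mathcal E(\tilde f)\le CR^2$. Combining this with Lemma 7.3, we obtain, with probability at least $1-6e^{-K/64}$,

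$$\hat\rho\le\Psi(f^*),\qquad\text{and}\qquad\mathcal E(\bar f)\le C_2R^2\ \text{ if }\hat\rho\le\rho,\tag{7.4}$$

where $C_2\ge1$ depends only on $\kappa$.

Condition on parts 1–4 and apply Proposition 7.2 with $u=\hat\rho$ and $A=C_2$. Case a) applies if $\hat\rho\ge\rho$. Otherwise case b) applies, with $f_1=\bar f$. Thus $\mathcal E(\hat f)\le CR^2$ outside a further event of probability at most $3e^{-K/64}$. As $\tau\lesssim\sigma^2K/N$, this proves A). ■

**Proof of Theorem C:** We may assume that $s(f^*)<\infty$. Take $f_0=f^*$, so that $\rho=\Psi(f^*)$ and $R^2=s^2(f^*)+\tau$. Let $(f_i)$ be given by $(*)$ with $a=C_2R^2$.

On the event (7.4), we have $f^\sharp\in F^*$ and $\mathcal E(\bar f)\le a$. Hence $\Psi(f_i)\le\Psi(\bar f)=\hat\rho$ for all large $i$, and

$$P_N\mathcal L_{f^\sharp}\le\liminf_i(P_N\mathcal L_{f_i})_+.$$

The sequence $(f_i)$ is deterministic. By Fatou's lemma and Lemma 2.1 i), the right-hand side has mean at most $3a$. It is therefore at most $3a/\delta$ with probability at least $1-\delta$. Applying (1.6) to $f^\sharp$ completes the proof. ■
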